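\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\STAB}{STAB}
\DeclareMathOperator{\ThetaBody}{TH}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\BQ}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{On the Number of Exact Subgraph Constraints Needed for the Stable Set Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a graph with $n$ vertices, level $k$ of the exact subgraph hierarchy (ESH) strengthens the Lov\'asz theta function by $\binom nk$ exact subgraph constraints (ESCs). Computations use only a selection of them.

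In this paper we study how large the best selection has to be in the worst case. We prove that $(1+o(1))\binom n2$ ESCs are necessary and sufficient to attain the bound of level $k$, whenever $3\le k=o(n/\log n)$. For fixed $k\ge2$ and $\eps>0$, already $(1+o(1))\binom n2/\binom k2$ ESCs approximate this bound within a factor $1+\eps$, and the leading constant is best possible as $\eps\to0$.

We also show that the quadratic cost of approximation is due to non-negativity alone. If the matrix variable is required to be non-negative, then $O(n^{3/2}\sqrt{\log n})$ ESCs suffice for fixed $k$ and $\eps$. Still, $\Omega(n^{4/3})$ can be necessary for every fixed $k\ge3$ and sufficiently small fixed $\eps$.
\end{abstract}

\section{Introduction}

The stability number $\alpha(G)$ of a graph $G$ with $n$ vertices is the largest number of pairwise non-adjacent vertices. Computing it is NP-hard, so exact algorithms depend on good upper bounds. A classical one is the theta function $\vartheta(G)$ of Lov\'asz~\cite{Lov}, the optimal value of a semidefinite program (SDP). Schrijver~\cite{Sch} tightened it by requiring the matrix variable to be non-negative.

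Adams, Anjos, Rendl and Wiegele~\cite{AARW} proposed to continue with exact subgraph constraints (ESCs). Such a constraint asks a principal submatrix of the matrix variable to come from a probability distribution on the stable sets of the corresponding subgraph. Imposing all $\binom nk$ ESCs of order $k$ gives level $k$ of the exact subgraph hierarchy (ESH). Gaar~\cite{Gaar} compared three versions of this hierarchy and proved that, for every selection of subgraphs, the original one is at least as strong as the other two.

The possibility of selecting subgraphs is what makes the ESH usable. The computations in~\cite{Gaar,GR,GSW} search for violated ESCs heuristically, and the search in~\cite{Gaar} collects at most $2000$ of them. This can be costly. For the graph keller4, the full second level has value $13.4659$, whereas $2000$ selected ESCs of order $6$ only give $13.4801$, see~\cite{Gaar}. One may therefore ask how much a perfect selection could achieve. Gaar and Pucher~\cite{GP} proved lower bounds on the \emph{order} of the subgraphs needed for Paley graphs, but we are not aware of earlier worst-case results on their \emph{number}.

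In this paper we give three such results.
\begin{itemize}
\item Helly's theorem implies that about $\binom n2$ ESCs always attain the bound of level $k$. Since one ESC involves $\binom k2$ pairs of vertices, one could expect far fewer to suffice for large $k$. We show that this is false for all $3\le k=o(n/\log n)$, by constructing graphs in which almost every pair of vertices needs an ESC of its own (Theorem~\ref{thm:exact}).
\item The expected saving does occur once a fixed relative error $\eps>0$ is allowed. For fixed $k\ge2$, at most $(1+o(1))\binom n2/\binom k2$ ESCs are then needed, and the constant is sharp as $\eps\to0$ (Theorem~\ref{thm:approx}).
\item If one starts from Schrijver's bound, then $O(n^{3/2}\sqrt{\log n})$ ESCs suffice for fixed $k$ and $\eps$ (Theorem~\ref{thm:sparse}). For fixed $k\ge3$ and sufficiently small $\eps$, some graphs need $\Omega(n^{4/3})$ of them (Theorem~\ref{thm:super}).
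\end{itemize}
The lower bounds apply to every selection rule. The upper bounds are existence statements.

Our first construction modifies the orthonormal representations of~\cite{Lov}, and it forces linear relations through interlocking orthogonal systems in the spirit of Kochen and Specker~\cite{KS}. Theorem~\ref{thm:sparse} is related to spectral sparsification~\cite{BSS}, and its proof uses the iterated partial coloring scheme of Reis and Rothvoss~\cite{RR}. Theorem~\ref{thm:super} shows that, in contrast to spectral sparsifiers, linear size is impossible here.

We proceed as follows. Section~\ref{sec:esh} contains the definitions and two tools. Section~\ref{sec:exact} deals with attaining a level and Section~\ref{sec:approx} with approximating it. We close with open questions in Section~\ref{sec:concl}.

We write $\one$ for the all-ones vector, $\one_S$ for the incidence vector of a set $S$, $e_i$ for a unit vector and $\Id$ for the identity matrix. The diagonal of $X$ is $\diag(X)$, and $\Diag(x)$ is the diagonal matrix with diagonal $x$. The Euclidean norm is $|\cdot|$ and the spectral norm is $\|\cdot\|$. Inequalities between matrices are entrywise, except for the semidefinite order $\succeq$.

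\section{The Exact Subgraph Hierarchy}\label{sec:esh}

In this section we define the quantities that we want to determine, and we prepare two ways of producing feasible solutions.

\subsection{Selections of Exact Subgraph Constraints}

For a graph $G=(V,E)$ let $\ThetaBody^2(G)$ be the convex set of symmetric matrices $X$ that vanish on all edges and satisfy $X\succeq xx^T$ for $x=\diag(X)$. The last condition is equivalent to
\[
\widehat X=\begin{pmatrix}1&x^T\\x&X\end{pmatrix}\succeq0 .
\]
The maximum of $\trace(X)$ over this set is $\vartheta(G)$. \emph{Deleting} a vertex, that is, replacing its row and column by zeros, preserves membership in $\ThetaBody^2(G)$.

For $I\subseteq V$ let $X_I$ be the principal submatrix and $G_I$ the induced subgraph. The ESC for $I$ is
\[
X_I\in\STAB^2(G_I)=\conv\{\one_S\one_S^T: S\subseteq I\text{ stable}\}.
\]
If $X$ vanishes on the edges, this is equivalent to $X_I\in\BQ_I=\conv\{\one_S\one_S^T:S\subseteq I\}$, see~\cite[Lemma~3]{Gaar}.

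\begin{definition}
Let $J_k$ be the set of all $k$-subsets of $V$, where $k\ge2$. For $J\subseteq J_k$ let $z_J(G)$ be the maximum of $\trace(X)$ over all $X\in\ThetaBody^2(G)$ that satisfy the ESCs for all $I\in J$. Let $z_J^+(G)$ be the same maximum with the additional constraint $X\ge0$. Level $k$ of the ESH is $z_k(G)=z_{J_k}(G)$.
\end{definition}

\begin{definition}
For $\eps\ge0$ let $N_k(n,\eps)$ be the smallest number $M$ such that every graph $G$ with $n$ vertices has a set $J\subseteq J_k$ with $|J|\le M$ and $z_J(G)\le(1+\eps)z_k(G)$. Define $N_k^+(n,\eps)$ in the same way with $z_J^+(G)$ in place of $z_J(G)$.
\end{definition}

We have $\alpha(G)\le z_k(G)\le z_J^+(G)\le z_J(G)$, and so $N_k^+(n,\eps)\le N_k(n,\eps)$.

\subsection{Constructing Feasible Solutions}

The first tool verifies an ESC using only sets of size at most two. The same decomposition appears in~\cite[Lemma~13]{GP}.

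\begin{lemma}\label{lem:dom}
Let $Y\ge0$ be a symmetric matrix indexed by $I$ with $\trace(Y)\le1$ and $Y_{uu}\ge\sum_{v\ne u}Y_{uv}$ for all $u$. Then $Y\in\BQ_I$.
\end{lemma}
\begin{proof}
Give weight $Y_{uv}$ to $\{u,v\}$ and weight $Y_{uu}-\sum_{v\ne u}Y_{uv}$ to $\{u\}$. These weights sum to at most $1$, and the empty set receives the rest.
\end{proof}

The second tool turns a linear relation between stable sets into an improving direction. Let $X^1=\Id/(n+1)$ be the average of $\one_S\one_S^T$ over the sets with $|S|\le1$. It satisfies all ESCs, and $\widehat{X^1}$ is positive definite.

\begin{lemma}\label{lem:pert}
Let $\mathcal S$ be a family of stable sets of size $\alpha$, and let $X^0$ be the average of $\one_S\one_S^T$ over $S\in\mathcal S$. Let $r=\sum_{S\in\mathcal S}\mu_S\one_S$ with real coefficients of sum $2$. Suppose that $r_i=1$ and that $r$ vanishes on all neighbors of the vertex $i$. Put $\Delta=e_ir^T+re_i^T$. Then there is a $C>0$ such that, for all sufficiently small $\tau>0$, the matrix
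\[
X^\tau=(1-C\tau^2)(X^0+\tau\Delta)+C\tau^2X^1
\]
lies in $\ThetaBody^2(G)$ and has trace larger than $\alpha$.
\end{lemma}
\begin{proof}
The matrix $\Delta$ vanishes on the edges and has diagonal $2e_i$. With $\hat r=(2,r)$, the bordered matrix of $X^0+\tau\Delta$ is therefore $\widehat{X^0}+\tau(e_i\hat r^T+\hat re_i^T)$. The vector $\hat r$ lies in the range of $\widehat{X^0}$, so $\widehat{X^0}\succeq c\,\hat r\hat r^T$ for some $c>0$. Completing the square shows that the bordered matrix is $\succeq-(\tau^2/c)\,e_ie_i^T$. For large $C$ this is compensated by $C\tau^2\widehat{X^1}$. Finally, $\trace(X^\tau)=\alpha+2\tau-O(\tau^2)$.
\end{proof}

\section{Attaining a Level of the Hierarchy}\label{sec:exact}

In this section we construct a graph in which almost all vertices lie in $h$ large cliques. Every pair of vertices from two of these cliques will enter the proof of $z_k(G)=\alpha(G)$ with a tiny but indispensable coefficient, and will require $k-2$ specific further vertices to be handled.

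Fix integers $h\ge2$ and $m>k\ge3$. Put $\alpha=15h$, and let $L=2^\ell$ be the smallest power of two with $L\ge6hm$.

\subsection{Frames}

We work in a real Hilbert space of infinite dimension. Choose vectors $g$ and $p_a,p_a^*,t_a$ for $1\le a\le h$ with $|g|^2=\alpha$ and
\begin{gather*}
|p_a|^2=|p_a^*|^2=1,\qquad |t_a|^2=\ip{p_a}{p_a^*}=\tfrac12,\qquad \ip{p_a}{t_a}=\ip{p_a^*}{t_a}=\tfrac14,\\
\ip g{p_a}=\ip g{p_a^*}=\tfrac54,\qquad \ip g{t_a}=\tfrac34,\\
\ip{p_a}{p_b}=\tfrac5{4L},\qquad \ip{t_a}{p_b}=\tfrac3{4L}\qquad\text{for }a<b,
\end{gather*}
and with all other inner products equal to zero. Such vectors exist. Indeed, each $3\times3$ block of the prescribed Gram matrix has smallest eigenvalue $1-\sqrt{3/8}>1/3$, and the entries between blocks have row sums at most $2h/L\le1/12$. So the matrix without $g$ is $\succeq\Id/4$. The prescribed inner products with $g$ have square sum $59h/16<\alpha/4$, so the whole matrix is positive definite.

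\begin{definition}
A \emph{hub} is a unit vector $c$ with $\ip cg=1$. A \emph{couple} is one of the sets $\{p_a,t_a\}$ or $\{p_a^*,t_a\}$. A \emph{partial frame} is a disjoint union of couples and single hubs in which vectors from different parts are orthogonal. It is a \emph{frame} if it has $\alpha$ members.
\end{definition}

Let $w$ be the sum of a partial frame with $j<\alpha$ members. Then $|w|^2=\ip wg=j$, so $|g-w|^2=\alpha-j$. Moreover, $g-w$ is orthogonal to every member. Using new directions, we can write $g-w$ as a sum of $\alpha-j$ orthonormal vectors that are orthogonal to all members. These vectors are hubs, and we say that they \emph{complete} the partial frame. Two partial frames with the same sum can be completed by the same hubs.

The next lemma produces the large coefficient $L$ from only $O(\log L)$ frames.

\begin{lemma}\label{lem:gear}
Let $a<b$. There are $O(\ell)$ frames and a linear combination $r$ of their incidence vectors, with coefficient sum $2$, such that
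\[
r(p_a)=r(t_a)=1,\qquad r(p_b)=r(t_b)=L,
\]
and every other element of the support of $r$ is a hub that lies together with $p_a$ in one of these frames.
\end{lemma}
\begin{proof}
Put $w_a=p_a+t_a$. A vector has \emph{type} $\theta$ if its projection onto the span of $p_a$ and $t_a$ is $\theta w_a$. Thus $w_a$ has type $1$ and $p_b+t_b$ has type $1/L$. We write $[v]$ for the incidence vector of $\{v\}$, and $\equiv$ for equality modulo differences of frames and hubs of type $0$. Two partial frames with the same sum are equivalent, and this uses two frames.

First, we show that any two hubs of the same type $\theta\in(0,1/2]$ are equivalent, using four frames. Put $g'=g-w_a$ and $\kappa_0=1/(\alpha-2)\le1/28$. The hubs of type $\theta$ are the vectors $\theta w_a+\kappa g'+u$ with
\[
\kappa=(1-2\theta)\kappa_0,\qquad u\perp p_a,t_a,g,\qquad |u|^2=R:=1-2\theta^2-(1-2\theta)^2\kappa_0\ge\tfrac12 .
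\]
Let $d,\tilde d$ be two of them, with components $u,\tilde u$. By passing through a third hub, it suffices to treat the case $u\perp\tilde u$. Define
\[
c=\kappa_0g'+\tilde u-\tfrac\kappa R(u+\tilde u)+v,\qquad
\tilde c=\kappa_0g'+u-\tfrac\kappa R(u+\tilde u)+v,
\]
where $v$ points in a new direction. Then $d\perp c$, $\tilde d\perp\tilde c$ and $d+c=\tilde d+\tilde c$. Furthermore,
\begin{align*}
|c|^2-|v|^2=|\tilde c|^2-|v|^2&=\kappa_0+R-2\kappa+2\kappa^2/R\le\kappa_0+R-\kappa\\
&=1+\kappa_0-2\theta^2-(1-2\theta)(2-2\theta)\kappa_0 .
\end{align*}
This is at most $1$, because $(1-2\theta)(2-2\theta)\ge1$ for $\theta\le1/6$ and $2\theta^2\ge\kappa_0$ for $\theta\ge1/6$. So we can choose $|v|$ such that $c$ and $\tilde c$ are hubs of type $0$. This gives $[d]\equiv[\tilde d]$. It also shows that $d$ is orthogonal to some hub of type $0$.

Next, let $w$ be the sum of a partial frame with two members, and let $w$ have type $\theta\in(0,1]$. For $u$ in a new direction with $|u|^2=1/2$, the vectors $w/2\pm u$ are orthogonal hubs of type $\theta/2$ with sum $w$. Hence the partial frame is equivalent to twice any hub of type $\theta/2$.

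Let $d_j$ be a hub of type $2^{-j}$. We apply the last observation to $\{p_a,t_a\}$, to $d_j$ together with an orthogonal hub of type $0$, and to $\{p_b,t_b\}$. This gives
\[
[p_a]+[t_a]\equiv2[d_1],\qquad [d_j]\equiv2[d_{j+1}]\ \ (1\le j\le\ell),\qquad [p_b]+[t_b]\equiv2[d_{\ell+1}] .
\]
So some combination of $O(\ell)$ frames with coefficient sum $0$ equals
\[
L[p_b]+L[t_b]-[p_a]-[t_a]
\]
up to $O(\ell)$ hubs $c$ of type $0$. We obtain $r$ by adding twice a completion of $\{p_a,t_a\}$. Finally, for each of these hubs $c$ we include a completion of $\{p_a,t_a,c\}$ with coefficient $0$.
\end{proof}

\subsection{Construction of the Graph}

Let $\mathcal F$ consist of the frames of Lemma~\ref{lem:gear} for all $a<b$, together with completions of the empty set, of all $\{p_a,t_a\}$, and of all $\{p_a,t_a,p_b^*,t_b\}$ with $a<b$. These frames contain $O(h^3\ell)$ vectors.

The graph $G$ has one clique for each of these vectors. The clique $P_a$ of $p_a$ has $m$ vertices, the clique $T_a$ of $t_a$ has $k-2$ vertices, and every other clique has at least $k+1$ vertices. Two cliques are completely joined if their vectors are not orthogonal, unless these vectors form a couple or are $p_a$ and $p_b$. There are no other edges. In particular, $T_a$ is joined to $P_b$ for $a<b$.

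A \emph{transversal} of a frame in $\mathcal F$ consists of one vertex from the clique of each member. Transversals are stable sets of size $\alpha$.

\begin{lemma}\label{lem:cert}
We have $z_k(G)=\alpha(G)=\alpha$.
\end{lemma}
\begin{proof}
Let $X$ be feasible on level $k$, and let $v_u$ be the vector belonging to the vertex $u$. Since $\widehat X\succeq0$,
\[
0\le|g|^2-2\sum_u\ip g{v_u}X_{uu}+\sum_{u,u'}\ip{v_u}{v_{u'}}X_{uu'} .
\]
For a vertex $i$ with $v_i\in\{p_a,p_a^*\}$ put $s_i=X_{ii}-\sum_{y\in T_a}X_{iy}$. As $X$ vanishes on the edges, the inequality becomes
\[
\trace(X)\le\alpha-\frac12\sum_is_i+\frac5{2L}\sum_{a<b}\sum_{i\in P_a}\sum_{j\in P_b}X_{ij} .
\]
Because $T_a$ is a clique, the ESCs imply $s_i\ge0$. For $i\in P_a$ and $j\in P_b$ with $a<b$, also $T_a\cup\{j\}$ is a clique, so the ESC for $\{i,j\}\cup T_a$ implies $X_{ij}\le s_i$. The last term is thus at most $\frac{5hm}{2L}\sum_is_i\le\frac12\sum_is_i$. Hence $\trace(X)\le\alpha$.
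\end{proof}

\subsection{The Number of Constraints}

The proof of Lemma~\ref{lem:cert} uses one ESC for each pair $i,j$. We now show that this is unavoidable.

\begin{lemma}\label{lem:need}
Let $a<b$, $i\in P_a$ and $j\in P_b$. If $J\subseteq J_k$ contains neither $\{i,j\}\cup T_a$ nor $\{i,j\}\cup T_b$, then $z_J^+(G)>\alpha$.
\end{lemma}
\begin{proof}
Choose one representative in each clique, among them $i$, $j$, $y\in T_a$ and $y'\in T_b$. Place the combination $r$ of Lemma~\ref{lem:gear} on these representatives. Then Lemma~\ref{lem:pert} applies, with $\mathcal S$ the family of all transversals. It suffices to show that, for small $\tau$, the matrix $X^0+\tau\Delta$ satisfies the ESC for every $k$-set $I$ other than the two excluded ones. These sets cover all pairs, so non-negativity follows as well.

Consider an inequality
\[
\psi_0+\sum_u\psi_uX_{uu}+\sum_{\{u,v\}}\psi_{uv}X_{uv}\ge0
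\]
that is valid for $\STAB^2(G_I)$ and tight at $X^0$, with coefficients zero outside $I$. Let $\psi(S)$ be its left-hand side at $\one_S\one_S^T$. Then $\psi$ vanishes on all transversals. As $\STAB^2(G_I)$ is a polytope, we only have to prove
\[
D:=2\psi_i+\sum_{u\ne i}r_u\psi_{iu}\ge0 .
\]

Every clique other than $T_1,\dots,T_h$ has a vertex outside $I$. So $\psi$ still vanishes after removing from a transversal any vertices that are not in $T_1\cup\dots\cup T_h$. We use this four times.
\begin{itemize}
\item The completion of the empty set gives $\psi_0=0$. Hence $\psi_i=\psi(\{i\})\ge0$.
\item If $u$ represents a hub with $r_u\ne0$, then $i$ and $u$ lie in a common transversal $S$. Hence $\psi_{iu}=\psi(S)-\psi(S-i)-\psi(S-u)+\psi(S-i-u)=0$.
\item The completion of $\{p_a,t_a\}$ gives $\psi_i+\psi_{iy}=\psi(\{i,y\})-\psi(\{y\})=0$.
\item The completion of $\{p_a,t_a,p_b^*,t_b\}$ gives $\psi_i+\psi_{iy}+\psi_{iy'}=0$, so $\psi_{iy'}=0$.
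\end{itemize}
Therefore $D=\psi_i+L\psi_{ij}$. If $j\notin I$, then $\psi_{ij}=0$, and the same holds if $i\notin I$. In both cases we are done. Otherwise $I$ contains neither all of $T_a$ nor all of $T_b$. Then there are transversals that meet $I$ exactly in $\{i\}$ and exactly in $\{j\}$. So $\psi_i=\psi_j=0$, and $\psi_{ij}=\psi(\{i,j\})\ge0$ because $\{i,j\}$ is stable.
\end{proof}

\begin{theorem}\label{thm:exact}
Let $k=k(n)$ satisfy $3\le k=o(n/\log n)$. Then both $N_k(n,0)$ and $N_k^+(n,0)$ are $(1+o(1))\binom n2$.
\end{theorem}
\begin{proof}
For any graph, the convex sets
\[
\{X\in\ThetaBody^2(G):\trace(X)>z_k(G),\ X_I\in\BQ_I\},\qquad I\in J_k,
\]
have empty intersection. By Helly's theorem, so do at most $\binom{n+1}2+1$ of them. This proves the upper bound.

For the lower bound fix $h$ and put $m=\lfloor(1-1/h)n/h\rfloor$. The construction needs $hm+O(h^3k\log n)\le n$ vertices for large $n$, and we reach exactly $n$ by enlarging the clique of a hub. The sets in Lemma~\ref{lem:need} are different for different pairs $\{i,j\}$. By Lemmas~\ref{lem:cert} and~\ref{lem:need},
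\[
N_k^+(n,0)\ge\binom h2m^2=\big((1-1/h)^3-o(1)\big)\binom n2 .
\]
Since $h$ is arbitrary, the theorem follows.
\end{proof}

\section{Approximating a Level of the Hierarchy}\label{sec:approx}

We now allow a relative error $\eps$. We first prove an upper bound for all graphs and then give two families of examples.

\subsection{Sparsifying the Exact Subgraph Constraints}

For $I\in J_k$ let $d_I(X)$ be the distance from $X_I$ to $\BQ_I$ in the entrywise $\ell_1$-norm. Put $\pi_u(X)=\max_{I\ni u}d_I(X)$. The next lemma shows that, for non-negative matrices, it is enough to penalize one violation per vertex.

\begin{lemma}\label{lem:pen}
Let $0<\delta\le1/2$ and $W=4k^2/\delta$. Every $X\in\ThetaBody^2(G)$ with $X\ge0$ satisfies
\[
\trace(X)\le\frac{z_k(G)}{1-\delta}+W\sum_{u\in V}\pi_u(X).
\]
\end{lemma}
\begin{proof}
Delete all vertices with $W\pi_u(X)>X_{uu}$. Call the result $Y$ and its diagonal $y$. It suffices to show that
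\[
Y'=(1-\delta)Y+\tfrac\delta{2k}\Diag(y)
\]
is feasible on level $k$. It lies in $\ThetaBody^2(G)$, because $(1-\delta+\frac\delta{2k})^2\le1-\delta$.

Let $I$ be the set of surviving vertices of some $k$-set. We may assume $I\ne\emptyset$. Put $\xi=\min_{u\in I}y_u/W$. There is a distribution on the subsets of $I$ whose matrix $B\in\BQ_I$ has distance at most $\xi$ from $Y_I$. We go through the entries one by one. Whenever $B_{uv}>Y_{uv}$, we move probability $B_{uv}-Y_{uv}$ from sets containing $u$ and $v$ to the empty set. This is possible since $Y_{uv}\ge0$.

In total we move at most $\xi$, so afterwards all entries of $Y_I-B$ lie in $[0,2\xi]$. Each row sum and the trace of $Y_I-B$ are then at most $2k\xi\le\frac\delta{2k}y_u$, for every $u\in I$. Thus
\[
D=\tfrac{1-\delta}\delta(Y_I-B)+\tfrac1{2k}\Diag(y)_I
\]
lies in $\BQ_I$ by Lemma~\ref{lem:dom}, and so does $Y'_I=(1-\delta)B+\delta D$.
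\end{proof}

We need two known facts.
\begin{enumerate}
\item[(R)] By Rothvoss~\cite{Rot}, there is a constant $\gamma>0$ with the following property. Let $H\subseteq\R^M$ be a subspace of dimension at least $(1-\gamma)M$, and let $K\subseteq H$ be a closed symmetric convex set of standard Gaussian measure at least $e^{-\gamma M}$ in $H$. Then $K\cap[-1,1]^M$ contains a point with at least $\gamma M$ coordinates equal to $\pm1$.
\item[(T)] For symmetric matrices $A_a$ of order $n$ and independent standard Gaussians $g_a$, the expectation of $\|\sum_ag_aA_a\|$ is at most $(2\log(2n)\|\sum_aA_a^2\|)^{1/2}$, see~\cite[Chapter~4]{Tro}. By Jensen's inequality, the same holds if $g$ is a standard Gaussian in a subspace.
\end{enumerate}

\begin{theorem}\label{thm:sparse}
For $2\le k\le n$ and $0<\eps\le1$ we have
\[
N_k^+(n,\eps)=O\big(k^{7/2}\eps^{-2}\,n^{3/2}\sqrt{\log n}\big).
\]
\end{theorem}
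\begin{proof}
Put $\delta=\eps/4$, $W=4k^2/\delta$ and $\eta=\delta/W$. By linear programming duality, each $d_I$ is a maximum of finitely many functions $\ip{Q_a}X-c_a$, where $Q_a$ is symmetric, has entries in $[-1,1]$, and is supported on $I_a\times I_a$ with $I_a=I$. These functions are non-positive when the ESC for $I_a$ holds.

So $\sum_u\pi_u(X)$ is a maximum over a product of $n$ simplices. By Lemma~\ref{lem:pen} and the minimax theorem, there are weights $\lambda_a\ge0$ with sum $n$ such that
\begin{equation}\label{eq:dual}
\trace(X)\le\frac{z_k(G)}{1-\delta}+W\sum_a\lambda_a\big(\ip{Q_a}X-c_a\big)
\end{equation}
for all non-negative $X\in\ThetaBody^2(G)$. Our goal is to reduce the support of $\lambda$.

The \emph{load} of a vertex $u$ is $\sum_{a:u\in I_a}\lambda_a$. Call $u$ \emph{heavy} if its load exceeds $\Lambda=\eta\sqrt{n/(k\log n)}$. There are at most $kn/\Lambda$ heavy vertices. We will preserve all loads, the number $\sum_a\lambda_ac_a$, and the heavy rows of $\sum_a\lambda_aQ_a$. This imposes $O(kn^2/\Lambda)$ linear conditions, and it also preserves $\sum_a\lambda_a=n$. Put
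\[
M_0=C\,kn^2/\Lambda=C\,k^{3/2}\eta^{-1}n^{3/2}\sqrt{\log n}
\]
for a large absolute constant $C$.

Suppose that the support of $\lambda$ has size $M>M_0$. At least half of its weights are at most $2n/M$. We multiply these weights by factors $1+\zeta_a$. The vectors $\zeta$ that respect the linear conditions form a subspace to which (R) applies. Let $Q_a'$ be $Q_a$ with the heavy rows and columns replaced by zeros. Then $(Q'_a)^2\preceq k^2\sum_u e_ue_u^T$, where $u$ runs through the non-heavy vertices of $I_a$. Summing over the small weights gives
\[
\Big\|\sum_a\lambda_a^2(Q_a')^2\Big\|\le2k^2n\Lambda/M .
\]
By (T), Markov's inequality and (R), we find $\zeta$ in the subspace, with entries in $[-1,1]$ and at least $\gamma M/2$ entries $\pm1$, such that
\[
\Big\|\sum_a\zeta_a\lambda_aQ_a\Big\|=\Big\|\sum_a\zeta_a\lambda_aQ'_a\Big\|=O\Big(k\sqrt{n\Lambda\log n/M}\Big).
\]
After replacing $\zeta$ by $-\zeta$ if necessary, at least $\gamma M/4$ weights become zero.

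We repeat this until the support has size at most $M_0$. The errors are dominated by a geometric series with sum $O(k\sqrt{n\Lambda\log n/M_0})=O(\eta/\sqrt C)$, which is at most $\eta$ for large $C$.

Let $J$ consist of the sets $I_a$ in the final support. If $X$ is feasible for $z_J^+(G)$, then the sum in~\eqref{eq:dual} is at most $\eta\trace(X)$. Hence
\[
\trace(X)\le z_k(G)/(1-\delta)^2\le(1+\eps)z_k(G).\qedhere
\]
\end{proof}

\subsection{The Cost of Non-Negativity}

Without the constraint $X\ge0$, an ESC enforces non-negativity of only $\binom k2$ off-diagonal entries. We now give graphs in which almost all entries need it.

Let $h\ge3$, let $w=2h-1$, and let $U$ be a set with $\binom{2h}2=hw$ elements. The graph $H$ has the $w$-subsets of $U$ as vertices, and two of them are adjacent if they share at least two elements. If we identify $U$ in any way with the edge set of $K_{2h}$, then the $2h$ stars form a stable set of $H$. We call it a \emph{star system}.

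\begin{lemma}\label{lem:neg}
Let $A$ and $B$ be disjoint vertices of $H$. There is a $Y\in\ThetaBody^2(H)$ with positive diagonal and $\trace(Y)>2h$, all of whose entries other than $Y_{AB}=Y_{BA}$ are non-negative.
\end{lemma}
\begin{proof}
We claim that a function $f$ with the same sum on all star systems has the form $f(C)=\sum_{e\in C}y_e$. Fix distinct $e,e'\in U$, and put $\partial(D)=f(D+e)-f(D+e')$ for $(w-1)$-sets $D$ avoiding $e$ and $e'$.

If $|D\cap D'|=1$, then there is a star system in which $e=\{1,3\}$, $e'=\{2,3\}$, and the stars at $1$ and $2$ are $D+e$ and $D'+e'$. Exchanging $e$ and $e'$ changes no other star, so $\partial(D)=\partial(D')$. For any two such $(w-1)$-sets there is a third one that meets each of them in exactly one element, because $|U|\ge3w$. Hence $\partial$ depends only on $e$ and $e'$. These differences add up along chains of exchanges, so they have the form $y_e-y_{e'}$, and the claim follows.

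Taking orthogonal complements, every vector $\rho$ with $\sum_C\rho_C\one_C=0$ is a combination of incidence vectors of star systems with coefficient sum $0$. Choose a bijection $\varphi:A\to B$ and put $C_e=B-\varphi(e)+e$. Then
\[
\sum_{e\in A}\one_{C_e}-\one_A-(w-1)\one_B=0 .
\]
Let $r$ be the coefficient vector of this relation plus twice the incidence vector of a star system containing $A$. Then $r_A=1$, $r$ vanishes on the neighbors of $A$, and only $r_B$ is negative. Now apply Lemma~\ref{lem:pert}.
\end{proof}

\begin{theorem}\label{thm:approx}
For fixed $k\ge2$ and $\eps>0$ we have
\[
N_k(n,\eps)\le(1+o(1))\binom n2\Big/\binom k2 .
\]
Conversely, for every $\delta>0$ there is an $\eps>0$ such that, for every fixed $k\ge2$ and all sufficiently large $n$,
\[
N_k(n,\eps)\ge(1-\delta)\binom n2\Big/\binom k2 .
\]
\end{theorem}
\begin{proof}
Erd\H os and Hanani~\cite{EH} proved that all pairs of an $n$-set can be covered by $(1+o(1))\binom n2/\binom k2$ sets of size $k$. The ESCs for these sets imply $X\ge0$. Adding the $o(n^2)$ sets of Theorem~\ref{thm:sparse} gives the upper bound.

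For the lower bound take $h\ge\max\{3,2/\delta\}$, and partition $U$ into $w$-sets $A_1,\dots,A_h$. For every pair of them fix a matrix from Lemma~\ref{lem:neg}. Choose $\eps>0$ such that all these matrices have trace larger than $(1+\eps)2h$. Choose an integer $m_0$ such that all their diagonal entries are at least $k/m_0$.

We obtain $G$ from $H$ by replacing vertices by cliques and edges by complete joins. All cliques except those of $A_1,\dots,A_h$ have size $m_0$, and the remaining vertices are distributed evenly among these $h$ cliques.

First, we show $z_k(G)=2h$. Let $X\in\ThetaBody^2(G)$ be non-negative, and let $C_u$ be the $w$-set belonging to the vertex $u$. By the Cauchy--Schwarz inequality, the matrix with entries $|C_u\cap C_v|$ is $\succeq\frac wh\one\one^T$. Therefore
\[
\tfrac wh\,\one^TX\one\le\sum_{u,v}|C_u\cap C_v|X_{uv}\le(w-1)\trace(X)+\one^TX\one .
\]
This gives $\trace(X)^2\le\one^TX\one\le2h\trace(X)$. So $z_k(G)=\alpha(G)=2h$.

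Now let $|J|\le(1-\delta)\binom n2/\binom k2$. Then $\Omega(n^2)$ pairs between two of the large cliques, say those of $A$ and $B$, lie in no member of $J$. By the K\H ov\'ari--S\'os--Tur\'an theorem~\cite{KST}, these pairs contain a complete bipartite graph $K_{m_0,m_0}$. We keep its vertices in these two cliques, and any $m_0$ vertices in each other clique.

Let $Y$ be the matrix for $A$ and $B$. Place $Y$ on one random kept vertex per clique, chosen uniformly and independently, and let $X$ be the expectation. Then $X\in\ThetaBody^2(G)$ and $\trace(X)=\trace(Y)$. On the kept vertices, the diagonal of $X$ lies between $k/m_0^2$ and $1/m_0$, and all other entries are at most $1/m_0^2$. For $I\in J$ we have $X_I\ge0$, so Lemma~\ref{lem:dom} gives the ESC. Hence $z_J(G)>(1+\eps)z_k(G)$.
\end{proof}

\subsection{A Superlinear Lower Bound with Non-Negativity}

In view of Lemma~\ref{lem:pen}, one might hope that a bounded number of ESCs per vertex suffices once $X\ge0$ is imposed. Our last example rules this out.

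Fix $k\ge3$ and put $m=4k$. Let $q$ be a large prime, $s=\lfloor q/m^2\rfloor$ and $Z=sq$. Choose $s$ elements of $\mathbb F_q$, and call the $Z$ pairs $(x,y)\in\mathbb F_q^2$ with $x$ among them \emph{points}. A \emph{line} consists of the $s$ points with $y=\mu x+\nu$, and $\mu$ is its slope.

The graph $G$ has five classes $V_0,\dots,V_4$. Each consists of $Z$ disjoint cliques, and $V_a$ is completely joined to $V_{a+1}$, with indices modulo $5$.
\begin{itemize}
\item In $V_1,\dots,V_4$ the cliques have size $m$ and are indexed by the points. In $V_2$ and $V_3$, one vertex of each clique is \emph{special}.
\item In $V_0$ there are $s$ cliques for each slope. Each has $q$ vertices, one for each line of this slope. We write $L_j$ for the line of $j\in V_0$.
\item For $j\in V_0$ and $c\in L_j$, the vertex $j$ is adjacent to the non-special vertices in the cliques of $c$ in $V_2$ and $V_3$. It forms a \emph{special pair} with each of the two special vertices.
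\end{itemize}
The graph has $\Theta(q^3)$ vertices.

\begin{lemma}\label{lem:gap}
There is a constant $c_0>0$, depending only on $k$, such that $z_3(G)\le(\sqrt5-c_0)Z$ for all large $q$.
\end{lemma}
\begin{proof}
Let $X$ be optimal on level $3$, with Gram vectors $v_u$, and put $\tau=\trace(X)/Z$. For each of the $5Z$ cliques $K$ let $S_K=\sum_{u\in K}v_u$. Let $w_a$ be the mean of the $S_K$ in $V_a$, and put
\[
\sigma=\frac1Z\sum_a\sum_{K\subseteq V_a}|S_K-w_a|^2 .
\]
Then $\tau=\sum_a|w_a|^2+\sigma$ and $w_a\perp w_{a+1}$. Since $\vartheta(C_5)=\sqrt5$, see~\cite{Lov}, we get
\begin{equation}\label{eq:c5}
\tau^2\le\Big|\sum_aw_a\Big|^2\le\sqrt5\sum_a|w_a|^2=\sqrt5(\tau-\sigma).
\end{equation}
If the lemma fails, then $\tau\to\sqrt5$ along a sequence of primes, and so $\sigma\to0$. We may assume that the Gram matrix of the $w_a$ converges.

For a point $c$ let $S_{2,c}$ and $S_{3,c}$ be its clique sums in $V_2$ and $V_3$. If $c\in L_j$, then the ESC for $j$ and the two adjacent special vertices gives
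\begin{equation}\label{eq:tri}
\ip{S_{2,c}+S_{3,c}}{v_j}\le|v_j|^2 .
\end{equation}
Put $d_c=S_{2,c}+S_{3,c}-w_2-w_3$ and $d(L)=\sum_{c\in L}d_c$. Then $\sum_cd_c=0$ and $\sum_c|d_c|^2\le2Z\sigma$. Each point lies on $q$ lines, and two points with different first coordinates lie on exactly one. Hence
\[
\sum_L|d(L)|^2=q\sum_c|d_c|^2-\sum_x\Big|\sum_yd_{(x,y)}\Big|^2\le2qZ\sigma .
\]
We sum~\eqref{eq:tri} over all $j\in V_0$ and $c\in L_j$, and divide by $sZ$. Each line occurs $s$ times and $\sum_j|v_j|^2\le\sqrt5Z$, so the Cauchy--Schwarz inequality yields
\[
\ip{w_2+w_3}{w_0}\le|w_0|^2+\sigma+\big(2\sqrt5\,\sigma q/s\big)^{1/2}.
\]
As $q/s$ is bounded, in the limit we have $\ip{w_2+w_3}{w_0}\le|w_0|^2$.

In the limit, the second inequality of~\eqref{eq:c5} is tight, and it remains valid when $w_0$ is rescaled. Differentiating gives $\ip{w_2+w_3}{w_0}=(\sqrt5-1)|w_0|^2$. So $w_0=0$. But then
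\[
\Big|\sum_aw_a\Big|^2\le2|w_1+w_2|^2+2|w_3+w_4|^2=2\sum_a|w_a|^2,
\]
which contradicts tightness.
\end{proof}

Next, we construct a solution of value $\sqrt5Z$ whose only large off-diagonal entries are at the special pairs.

\begin{lemma}\label{lem:star}
Let $p=1/\sqrt5$. For large $q$ there is a non-negative $X^*\in\ThetaBody^2(G)$ with diagonal $x_u=p/q$ on $V_0$ and $x_u=p/m$ elsewhere, such that $X^*_{uj}\le p/q$ for special pairs and $X^*_{uv}\le\frac2m\min\{x_u,x_v\}$ for all other pairs.
\end{lemma}
\begin{proof}
Put $\phi=(\sqrt5-1)/2$. The circulant $5\times5$ matrix $Y$ with first row $p(1,0,\phi,\phi,0)$ satisfies $Y\succeq p^2\one\one^T$. Let $m_u$ be the size of the clique of $u$, and put $\widetilde Y_{uv}=Y_{ab}/(m_um_v)$ for $u\in V_a$ and $v\in V_b$. Then $\widetilde Y\succeq xx^T$. Let $F$ be block diagonal, with the block
\[
\frac p{|K|}\Big(\Id-\frac1{|K|}\one\one^T\Big)
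\]
for each clique $K$. The matrix $\widetilde Y+F$ has diagonal $x$ and vanishes on all edges except those between $V_0$ and $V_2\cup V_3$.

To correct these entries, for $j\in V_0$ and $u\in V_2\cup V_3$ in a clique of the point $c$ we put
\[
B_{uj}=\frac{\phi p}{q-1}\Big([u\text{ special}]-\frac1m\Big)\Big([c\in L_j]-\frac1q\Big),
\]
where the brackets denote indicators. The matrix $T=\frac mpB^TB$ has entries
\[
T_{jj'}=\beta\big(|L_j\cap L_{j'}|-s/q\big),\qquad \beta=\frac{2(m-1)\phi^2p}{(q-1)^2}\le\frac{mp}{q^2}.
\]
We obtain $X^*$ from $\widetilde Y+F$ by adding $B$, $B^T$, and the entries of $T$ between different cliques.

On $V_2\cup V_3$ the matrix $F$ is $p/m$ times a projection whose range contains the columns of $B$. Therefore
\[
\begin{pmatrix}F_{V_2\cup V_3}&B\\B^T&T\end{pmatrix}\succeq0 .
\]
The omitted blocks of $T$ equal $\beta s(\Id-\frac1q\one\one^T)$, and they are dominated by the blocks of $F$ because $\beta s\le p/(mq)$. Thus $X^*\succeq xx^T$.

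If $c\in L_j$, then $X^*_{uj}$ equals $\phi p/q$ for special $u$ and $0$ otherwise. If $c\notin L_j$, then $X^*_{uj}=\phi p/(mq)+O(q^{-2})$. Between different cliques of $V_0$ the entries are $p/q^2+T_{jj'}$, which lies between $0$ and $p/q^2+p/(mq)$. All remaining off-diagonal entries lie between $0$ and $p/(m_um_v)$. This proves the lemma.
\end{proof}

\begin{theorem}\label{thm:super}
For every fixed $k\ge3$ there is an $\eps>0$ such that $N_k^+(n,\eps)=\Omega(n^{4/3})$.
\end{theorem}
\begin{proof}
Fix $0<\delta\le1/m$ with $(1-\delta)(\sqrt5-\delta)\ge\sqrt5-c_0/2$. Let $J$ be any family of at most $\delta^3Zq^2/(2k^2m)$ sets of size at most $k$. Call a special pair \emph{covered} if it lies in a member of $J$. We will make the entries of all covered pairs zero at a small cost.

Delete from $X^*$ every $j\in V_0$ that lies in more than $\delta^2q/(4m)$ covered pairs. There are at most $\delta Zq$ such vertices, so the trace drops by at most $\delta Z$. On the remaining vertices put
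\[
X'=(1-\delta)^2X^*+\eta\Diag(x),\qquad\eta=\delta(1-\delta)\ge\delta/2 .
\]
This matrix has diagonal $x'=(1-\delta)x$, and $X'-x'x'^T\succeq\eta\Diag(x)$.

For $u\in V_2\cup V_3$ and remaining $j\in V_0$, let $R_{uj}=X'_{uj}$ on covered pairs and $R_{uj}=0$ otherwise. The matrix $T'=\frac m{\eta p}R^TR$ is non-negative, and its entries are at most
\[
\frac m{\eta p}\cdot\frac{\delta^2q}{4m}\cdot\frac{p^2}{q^2}\le\frac\delta2\cdot\frac pq\le\eta\,\frac pq .
\]
It vanishes on the edges inside $V_0$, since parallel lines are disjoint. Let $X$ arise from $X'$ by subtracting $R$ and $R^T$ and adding the off-diagonal part of $T'$. We have
\[
\begin{pmatrix}\frac{\eta p}m\Id&-R\\-R^T&T'\end{pmatrix}\succeq0
\]
and $T'_{jj}\le\eta x_j$, so $X$ is a non-negative member of $\ThetaBody^2(G)$.

For $I\in J$ we have $\trace(X_I)\le k/m\le1$. The off-diagonal entries in row $u$ of $X_I$ sum to at most $k(2/m+\delta/2)x_u\le\frac58x_u\le x'_u$. By Lemma~\ref{lem:dom} the ESC holds. Together with Lemma~\ref{lem:gap} we obtain
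\[
z_J^+(G)\ge(\sqrt5-c_0/2)Z,\qquad z_k(G)\le(\sqrt5-c_0)Z .
\]

Given a large $n$, Bertrand's postulate provides a prime $q=\Theta(n^{1/3})$ for which $G$ has at most $n$ vertices. We pad $G$ with a disjoint clique. This raises $z_k$ by at most $1$ and does not affect the lower bound on $z_J^+$. Since $Zq^2=\Theta(n^{4/3})$, the theorem holds with $\eps=c_0/5$.
\end{proof}

\section{Conclusions}\label{sec:concl}

We determined the worst-case number of ESCs needed to attain level $k$ of the ESH, asymptotically and for $3\le k=o(n/\log n)$. It does not decrease with $k$. For fixed $k$, allowing a small fixed error reduces this number by a factor of about $\binom k2$, and the remaining quadratic term is spent entirely on non-negativity. This suggests imposing $X\ge0$ directly before searching for subgraphs.

Several questions remain open. Theorems~\ref{thm:sparse} and~\ref{thm:super} leave a gap between the exponents $4/3$ and $3/2$. The constant in Theorem~\ref{thm:approx} is shown to be sharp only as $\eps\to0$, and we do not know its value for a given $\eps$. Finally, one may ask whether the constant in Theorem~\ref{thm:exact} is the same for the compressed hierarchy of~\cite{Gaar}.

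\end{document}
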